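# The Stopping Time of Infeasibility Detection in ADMM Is Doubly Exponential in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Banjac, Goulart, Stellato, and Boyd proposed termination criteria for the alternating direction method of multipliers that test successive differences of the iterates as certificates of infeasibility. We determine how long these criteria can take, for fixed algorithm parameters and exact arithmetic. The problems have a convex quadratic objective, and the constraint set is the product of a compact convex set and a translated closed convex cone. For data and initial points of bounded norm, the worst-case stopping time at tolerance $\varepsilon$ is $\exp\exp\Theta(\varepsilon^{-2})$. The upper bound is independent of dimension and conditioning, and the lower bound holds for linear programs. We also show that a nonincreasing sequence of positive tolerances $\varepsilon_k$ ensures termination on every problem, from every initial point, if and only if $\sum_k \varepsilon_k^2/(k\log k)=\infty$. When the series converges, we construct a cone and an initial point for which a conic program in eight variables never meets the criteria.

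## 1 Introduction

The alternating direction method of multipliers (ADMM) diverges on infeasible problems, and the direction of divergence is informative. The authors in [BGSB19] show that for quadratic objectives and conic constraints the successive differences of the iterates converge, and that a nonzero limit certifies infeasibility. They derive termination criteria from this result and observe that, for any positive tolerance, one of the criteria is eventually met. Versions of these criteria are used in OSQP [SBG+20] and COSMO [GCG21]. The limit has since been characterized in more general settings [BL21, Ban21].

Rates of convergence to the limit are also known. An $O(1/\sqrt{k})$ estimate for the differences is given in [LRY19]. The authors in [ADLL24] prove an $O(1/k)$ estimate for the normalized iterates and recommend testing these as well. Accelerated rates and lower complexity bounds appear in [PR23]. These estimates involve the distance from the initial point to a point of minimal, or nearly minimal, displacement, which the norms of the data do not control. Slow behavior of ADMM is studied in [DY16, KY26, CSY+26].

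These results do not determine the stopping time, because the criteria can be met far from the limit. In fact, a long enough stretch of constant differences *causes* termination. A lower bound must keep the differences away from all approximate certificates at every iteration.

In this paper we prove the following for the algorithm, problem class, and criteria of [BGSB19].

- For data and initial points of bounded norm, termination occurs within $\exp\exp O(\varepsilon^{-2})$ iterations, even on weakly infeasible problems (Theorem 5.1).
- Strongly infeasible linear programs (LPs) with $O(\varepsilon^{-2})$ variables attain this order from the zero initial point (Theorem 6.1 and Corollary 6.1). Their constraint matrices have condition number at most $\sqrt2$, but contain very small entries.
- Allowing the constants to depend on the problem gains almost nothing. Tolerances of order $(\log\log k)^{-1/2}$ are met on every problem. For each $\gamma>0$, there is a problem in eight variables, with a purpose-built cone and initial point, on which tolerances of order $(\log\log k)^{-1/2-\gamma}$ are never met (Theorem 6.2 and Corollary 6.2).

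To our knowledge, neither a condition-free upper bound nor a superpolynomial lower bound was known for this stopping time. The delay is due to the choice of test: with normalized iterates, polynomially many iterations suffice (Proposition 5.2).

Several ingredients have precedents. The upper bound combines a quantitative form of a result in [BBR78] with an energy argument of the kind used for ergodic averages in [AGT10]. The rotation produced by Douglas-Rachford splitting on two nearly parallel subspaces is described in [BBN+14], and direct sums of such rotations are used in [DY16]. Fitting a problem to a prescribed trajectory is standard in performance estimation [THG17]. The coordinate with which we restore complementarity is modeled on the homogeneous embedding of [AY99].

Sections 2–4 fix the notation, the problem, and the algorithm. Section 5 proves the upper bounds and Section 6 gives the examples. Two supporting lemmas are proved in the Appendix.

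## 2 Notation

Norms are Euclidean or induced by the Euclidean norm. For a sequence $\{u^k\}$ we write $\delta u^k:=u^k-u^{k-1}$ and $\delta^2u^k:=\delta u^k-\delta u^{k-1}$, and likewise for sequences with subscripts.

For a nonempty closed convex set $\mathcal C$, the symbols $\Pi_{\mathcal C}$, $\operatorname{dist}_{\mathcal C}$, $S_{\mathcal C}$, $N_{\mathcal C}$, and $\mathcal C^\infty$ stand for its projection, distance function, support function, normal cone, and recession cone. The polar of a cone $\mathcal K$ is $\mathcal K^\circ$, and $\mathcal K_b:=\mathcal K+\{b\}$.

## 3 Problem Description

We study the problem

$$\text{minimize}\quad \tfrac12x^TPx+q^Tx\qquad\text{subject to}\quad Ax\in\mathcal C,\tag{1}$$

where $P$ is symmetric positive semidefinite. The assumption of [BGSB19] is in force throughout.

**Assumption 3.1.** We have $\mathcal C=\mathcal B\times\mathcal K_b$, where $\mathcal B$ is nonempty, compact, and convex, and $\mathcal K$ is a closed convex cone. Either factor may be absent.

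Set $\mathcal D:=\mathcal B\times\{b\}$, so that $\mathcal C=\mathcal D+\mathcal C^\infty$, and define

$$e_{\rm p}(y):=\max\{\|A^Ty\|,\operatorname{dist}_{(\mathcal C^\infty)^\circ}(y)\},\qquad e_{\rm d}(x):=\max\{\|Px\|,\operatorname{dist}_{\mathcal C^\infty}(Ax)\}.$$

A vector $y$ with $e_{\rm p}(y)=0$ and $S_{\mathcal D}(y)<0$ certifies strong primal infeasibility. A vector $x$ with $e_{\rm d}(x)=0$ and $\langle q,x\rangle<0$ certifies strong dual infeasibility [BGSB19, Prop. 3.1].

## 4 Alternating Direction Method of Multipliers

Algorithm 1 of [BGSB19] has a relaxation parameter $\alpha\in\,]0,2[$ and penalty parameters $\rho,\sigma>0$. Passing to the variables $(\sqrt\sigma x,\sqrt\rho z,y/\sqrt\rho)$ reduces it to the case $\rho=\sigma=1$ and changes the tested quantities only by constant factors. We therefore take $\rho=\sigma=1$ and fix an arbitrary $\alpha$. With $v^k:=z^k+y^k$, the iteration is

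$$\begin{aligned}
\tilde x^k&=(P+I+A^TA)^{-1}\big(x^k-q+A^T(z^k-y^k)\big),\\
x^{k+1}&=x^k+\alpha(\tilde x^k-x^k),\qquad v^{k+1}=v^k+\alpha(A\tilde x^k-z^k),\\
z^{k+1}&=\Pi_{\mathcal C}(v^{k+1}),\qquad y^{k+1}=v^{k+1}-z^{k+1}.
\end{aligned}$$

The residuals are $r_{\rm p}^k:=Ax^k-z^k$ and $r_{\rm d}^k:=Px^k+q+A^Ty^k$. Eliminating $\tilde x^k$, we see that a sequence is generated by the algorithm if and only if, for all $k\ge1$,

$$z^k\in\mathcal C,\qquad y^k\in N_{\mathcal C}(z^k),\tag{2}$$

$$\alpha r_{\rm p}^{k-1}=\delta v^{k}-A\delta x^{k},\qquad \alpha r_{\rm d}^{k-1}=-(P+I)\delta x^{k}-A^T\delta v^{k}.\tag{3}$$

Let $\tau:=\alpha^{-1}-1$ and $Lu^k:=u^k+\tau\delta u^k=u^{k-1}+\alpha^{-1}\delta u^k$. When $P=0$, equations (3) become

$$\alpha L(Ax-z)^k=\delta y^k,\qquad \alpha(q+A^TLy^k)+\delta x^k+A^T\delta z^k=0.\tag{4}$$

**Fact 4.1** ([BGSB19, Fact 4.1])**.** For $k\ge1$, the points $s^k:=(x^k,v^k)$ form an orbit of an $(\alpha/2)$-averaged operator. Hence $\|s^{k+h}-s^k\|$ is nonincreasing in $k$ for each $h\ge1$, and $E_k:=\|\delta s^{k+1}\|^2$ satisfies

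$$E_k-E_{k+1}\ge\tfrac{2-\alpha}{\alpha}\|\delta^2s^{k+2}\|^2.$$

### 4.1 Termination Criteria

With a common tolerance $\varepsilon$, criteria (29)–(31) of [BGSB19] read

$$\|r_{\rm p}^k\|\le\varepsilon,\qquad\|r_{\rm d}^k\|\le\varepsilon,\tag{5a}$$
$$e_{\rm p}(\delta y^k)\le\varepsilon,\qquad S_{\mathcal D}(\delta y^k)<\varepsilon,\tag{5b}$$
$$e_{\rm d}(\delta x^k)\le\varepsilon,\qquad\langle q,\delta x^k\rangle<\varepsilon.\tag{5c}$$

The *stopping time* is the first $k\ge1$ at which one of the three holds. We bound it through two quantities. The first, $\Delta_k$, is the largest of

$$e_{\rm p}(\delta y^k),\qquad e_{\rm d}(\delta x^k),\qquad\|A\delta x^k-\delta z^k\|,$$
$$\big|S_{\mathcal D}(\delta y^k)+\alpha^{-1}\|\delta y^k\|^2\big|,\qquad\big|\langle q,\delta x^k\rangle+\alpha^{-1}(\|\delta x^k\|^2+\|A\delta x^k\|^2)\big|.$$

The second is

$$\Gamma_k:=\min\{\|r_{\rm p}^k\|,\ e_{\rm p}(\delta y^k),\ e_{\rm d}(\delta x^k)\}.$$

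If $\Delta_k<\varepsilon$, then (5b) and (5c) hold. If $\Gamma_k>\varepsilon$, then all three criteria fail. Multiplying $q$, $\mathcal D$, and the initial point by a positive number multiplies the iterates and $\Gamma_k$ by that number.

**Fact 4.2** ([BGSB19, Props. 5.1–5.2, Thm. 5.1])**.** The successive differences converge and $\Delta_k\to0$. A nonzero limit of $\delta y^k$ (respectively $\delta x^k$) certifies strong primal (respectively dual) infeasibility.

**Remark 4.1.** Criteria (5b) and (5c) accept the zero vector, so an implementation may require a negative value in their last inequalities. Our lower bounds still apply, since $\Gamma_k$ ignores those inequalities. Our upper bound controls $\Delta_k$, and so also identifies the values of their left-hand sides to accuracy $\varepsilon$.

## 5 Upper Bounds on the Stopping Time

A problem and an initial point have *size at most $M$* if $P$, $A$, $q$, $x^0$, $z^0$, $y^0$, and all points of $\mathcal D$ have norm at most $M$. In this section, the constants in $O(\cdot)$ depend only on $M$ and $\alpha$.

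We have $s^1,s^2=O(1)$. By Fact 4.1 and (3), the quantities $\delta s^{j+1}$, $r_{\rm p}^j$, $r_{\rm d}^j$ are $O(1)$ for $j\geq1$, and the iterates are $O(j)$. Condition (2) gives $y^j\in(\mathcal C^\infty)^\circ$ and $S_{\mathcal D}(y^j)=S_{\mathcal C}(y^j)=\langle z^j,y^j\rangle$. Therefore

$$\begin{aligned}G(i,j)&:=S_{\mathcal D}(y^j)-\langle z^i,y^j\rangle\\&\phantom{:}=S_{\mathcal D}(y^j)+\langle r_{\rm p}^i,y^j\rangle+\langle q-r_{\rm d}^j,x^i\rangle+\langle Px^i,x^j\rangle\end{aligned}\tag{6}$$

is nonnegative and vanishes for $i=j$. In particular $\langle Px^j,x^j\rangle=O(j)$, and so

$$Px^j=O(\sqrt j),\qquad A^Ty^j=O(\sqrt j).\tag{7}$$

We first show that the speed of the iterates falls, after a polynomial delay, to the norm of any earlier mean velocity.

**Lemma 5.1.** For all $k,h\ge1$, we have $E_{k+h^3}\le\|(s^{k+h}-s^k)/h\|^2+O(h^{-1/2})$.

*Proof.* One of the $h^2$ indices $i=k,k+h,\dots,k+h^3-h$ satisfies $E_i-E_{i+h}\le E_1/h^2$. Fact 4.1 and the Cauchy-Schwarz inequality give $\delta s^j=\delta s^{i+1}+O(h^{-1/2})$ for $i<j\le i+h$. Averaging over $j$, we obtain

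$$\sqrt{E_{k+h^3}}\le\|\delta s^{i+1}\|\le\tfrac1h\|s^{i+h}-s^i\|+O(h^{-1/2})\le\tfrac1h\|s^{k+h}-s^k\|+O(h^{-1/2}).\qquad\square$$

**Proposition 5.1.** For every $k\ge10$,

$$\min_{k<j\le k^7}\Delta_j^2=O\big(E_k-E_{k^7}+1/k\big).$$

*Proof.* Let $\eta:=(E_k-E_{k^7}+1/k)^{1/2}$, $h:=k^2$, and $w=(w_x,w_v):=(s^{k+h}-s^k)/h$. By Lemma 5.1,

$$\frac1h\sum_{j=k+1}^{k+h}\|\delta s^j-w\|^2\le E_k-\|w\|^2=O(\eta^2).\tag{8}$$

Hence there are integers $j_1\in[h/5,h/4]$ and $j_2\in[h/2,h]$ such that $\delta s^j$ and $\delta s^{j+1}$ both equal $w+O(\eta)$ for $j\in\{j_1,j_2\}$. For the rest of the proof, $i$ and $j$ range over these two indices.

Since $s^k-kw=O(k)=O(\eta h)$, estimate (8) also gives $s^j/j=w+O(\eta)$. Write the Moreau decomposition $w_v=w_z+w_y$, with orthogonal terms $w_z\in\mathcal C^\infty$ and $w_y\in(\mathcal C^\infty)^\circ$. Assumption 3.1 implies that $\Pi_{\mathcal C}-\Pi_{\mathcal C^\infty}$ is uniformly $O(1)$. Thus

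$$z^j/j=w_z+O(\eta),\qquad y^j/j=w_y+O(\eta).$$

Dividing $r_{\rm p}^j=O(1)$ and (7) by $j$, we find that $Aw_x-w_z$, $Pw_x$, and $A^Tw_y$ are $O(\eta)$.

By (3), both $r_{\rm p}^{j-1}$ and $r_{\rm p}^j$ equal $\alpha^{-1}w_y+O(\eta)$. Subtracting them gives $A\delta x^j-\delta z^j=O(\eta)$, and therefore

$$(\delta x^j,\delta z^j,\delta y^j)=(w_x,w_z,w_y)+O(\eta).$$

This bounds the first three terms of $\Delta_j$ by $O(\eta)$. It remains to bound

$$g_y:=S_{\mathcal D}(w_y)+\alpha^{-1}\|w_y\|^2,\qquad g_x:=\langle q,w_x\rangle+\alpha^{-1}(\|w_x\|^2+\|w_z\|^2).$$

From (3) we get $\langle r_{\rm d}^j,w_x\rangle=-\alpha^{-1}(\|w_x\|^2+\|w_z\|^2)+O(\eta)$, so (6) becomes

$$G(i,j)=jg_y+ig_x+\langle Px^i,x^j\rangle+O(\eta h).$$

Let $\pi_1:=\|P^{1/2}x^{j_1}\|$ and $\pi_2:=\|P^{1/2}x^{j_2}\|$. Comparing the two equations $G(j,j)=0$ gives $\pi_1^2\le\pi_2^2/2+O(\eta h)$. Subtracting them from $G(j_1,j_2)+G(j_2,j_1)\ge0$ gives $(\pi_1-\pi_2)^2=O(\eta h)$. It follows that $\pi_1^2$ and $\pi_2^2$ are $O(\eta h)$, and then that $g_x+g_y=O(\eta)$.

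The inequalities $G(j_1,j_2)\ge0$ and $G(j_2,j_1)\ge0$ now read $\pm(j_2-j_1)g_y\ge-O(\eta h)$. Thus $g_y$ and $g_x$ are $O(\eta)$. $\square$

**Theorem 5.1** (Upper bound)**.** Suppose that Assumption 3.1 holds and that the size is at most $M$.

(i) For each $\varepsilon\in\,]0,1]$ there is $k\le\exp\exp O(\varepsilon^{-2})$ with $\Delta_k<\varepsilon$.

(ii) If $\{\varepsilon_k\}$ is positive and nonincreasing and
$$\sum_{k\ge2}\frac{\varepsilon_k^2}{k\log k}=\infty,\tag{9}$$
then $\liminf_k\Delta_k/\varepsilon_k=0$.

*Proof.* Let $k_i:=10^{7^i}$. The bounds of Proposition 5.1 at these indices telescope to

$$\sum_{i\ge0}\ \min_{k_i<j\le k_{i+1}}\Delta_j^2=O(1).\tag{10}$$

(i): Only $O(\varepsilon^{-2})$ terms of this series can be as large as $\varepsilon^2$.

(ii): The terms of (9) with $k_i<k\le k_{i+1}$ sum to at most $\varepsilon_{k_i}^2\log7$, so $\sum_i\varepsilon_{k_i}^2=\infty$. If the lower limit were positive, the $i$-th term of (10) would eventually exceed a positive multiple of $\varepsilon_{k_{i+1}}^2$, a contradiction. $\square$

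### 5.1 Normalized Iterates

For comparison, we record that the candidates recommended in [ADLL24] admit a polynomial bound under the same assumptions. We have not optimized the exponent.

**Proposition 5.2.** Let $\varepsilon\in\,]0,1]$. At some iteration $j=O(\varepsilon^{-12})$, either (5a) holds or

$$e_{\rm p}(y^j/j)\le\varepsilon,\qquad e_{\rm d}(x^j/j)\le\varepsilon,\qquad S_{\mathcal D}(y^j/j)+\langle q,x^j/j\rangle<0.$$

*Proof.* By (7) and $r_{\rm p}^j=O(1)$, both errors are $O(j^{-1/2})$. Substitute (3), $Ax^j=z^j+O(1)$, and $A^Ty^j=-Px^j+O(1)$ into $G(j,j)=0$ to get

$$\begin{aligned}S_{\mathcal D}(y^j)+\langle q,x^j\rangle&=-\alpha^{-1}\langle\delta s^{j+1},s^j\rangle-\langle Px^j,x^j+2\alpha^{-1}\delta x^{j+1}\rangle+O(1)\\&\le-\tfrac1{2\alpha}\big(\|s^{j+1}\|^2-\|s^j\|^2\big)+O(1).\end{aligned}$$

Sum over $N\le j\le N^2$ and apply Lemma 5.1 with $k=1$ and $h=N^2$. Some $j$ in this range then satisfies

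$$S_{\mathcal D}(y^j/j)+\langle q,x^j/j\rangle\le-\alpha^{-1}E_{N^6+1}+O(1/N).$$

If (5a) fails at iteration $N^6+1$, then $\varepsilon^2=O(E_{N^6+1})$ by (3). It suffices to take for $N$ a large multiple of $\lceil\varepsilon^{-2}\rceil$. $\square$

## 6 Worst-Case Examples

Both examples use the same mechanism. A rotation with period of order $t$ can persist for about $t^2$ iterations. While it lasts, the iterates can stay in their cones although the differences point out of them. A rotation with speed $\varepsilon$ accounts for about $\varepsilon^2$ of the energy $E_k$, so the time scale can be squared about $\varepsilon^{-2}$ times.

### 6.1 Linear Programs

Let $t$ be a positive integer with $\omega:=1/(\alpha t)\le1/2$. Let $\ell\in\{0,2t,4t,6t\}$ and $\beta:=\alpha\omega\ell/(1+\omega^2)\le6$. The *block* $(t,\ell)$ is the LP

$$\text{minimize}\quad-2x_1\qquad\text{subject to}\quad-x_1\le0,\quad\omega x_1+x_2\le\beta,\quad\omega x_1-x_2\le\beta,$$

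for which $\mathcal K=-\mathbf R^3_+$ and $b=(0,\beta,\beta)$. Put

$$\lambda:=\frac{1+\mathrm i(\alpha-1)\omega}{1-\mathrm i\omega},\qquad\varphi:=\arg\lambda>0.$$

Then $(1+\omega^2)^{-1/2}\le|\lambda|\le1$, and $t\varphi\to1$ as $t\to\infty$.

**Lemma 6.1.** From the zero initial point, the iterates of the block are $x^k=(u_k,0)$, $z^k=(-u_k,\zeta_k,\zeta_k)$, and $y^k=(0,p_k,p_k)$, where

$$(u_k,\zeta_k,p_k)=\begin{cases}\Big(\dfrac{\alpha k}{1+\omega^2},\ \dfrac{\alpha\omega k}{1+\omega^2},\ 0\Big),&k\le\ell,\\[2mm]\Big(\dfrac{\beta+\operatorname{Im}\lambda^{k-\ell}}{\omega},\ \beta,\ \dfrac{1-\operatorname{Re}\lambda^{k-\ell}}{\omega}\Big),&k\ge\ell.\end{cases}$$

This holds for all $k$ if $\ell\ge2t$, and for $k\varphi\le\pi$ if $\ell=0$. For such $k>\ell$,

$$\delta u_k+\mathrm i\,\delta p_k=\frac{\alpha}{1-\mathrm i\omega}\lambda^{k-\ell-1}.\tag{11}$$

*Proof.* The two formulas agree at $k=\ell$. Since $\beta\ge1$ when $\ell\ge2t$, we have $u_k,p_k\ge0$ in the stated range. Also $\zeta_k\le\beta$, with equality whenever $p_k>0$. This gives (2).

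For $k\le\ell$, equations (4) reduce to $(1+\omega^2)\delta u_k=\alpha$. For $k>\ell$, they reduce to $\delta w_k=\mathrm i\alpha\omega Lw_k$, where $w_k:=(u_k-\beta/\omega)+\mathrm i(p_k-1/\omega)$. This is equivalent to $w_k=\lambda w_{k-1}$, which holds because $w_k=-\mathrm i\lambda^{k-\ell}/\omega$. $\square$

**Theorem 6.1** (Linear programs)**.** For each $\alpha$ there is $c_\alpha>0$ with the following property. For every $J\ge1$ there is a strongly infeasible LP with $6J+3$ variables and $9J+5$ inequalities such that

(i) the singular values of $A$ lie in $[1,\sqrt2]$, and the entries of $q$ and $b$ lie in $[-6,6]$;

(ii) from the zero initial point, $\Gamma_k>c_\alpha$ for all $1\le k\le2^{2^J}$.

*Proof.* We take a direct sum of LPs, on which the algorithm acts independently. Let $t_j:=8\cdot2^{2^j}$, so that $6t_{j+1}\le t_j^2$. Choose $j_0$ such that $\omega\le1/2$ and $|t\varphi-1|\le1/50$ whenever $t\ge t_{j_0}$. For each $t=t_j$ with $j_0\le j<j_0+J$, include the blocks $(t,2t)$, $(t,4t)$, and $(t,6t)$.

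Suppose that $6t<k\le t^2$. The three corresponding numbers (11) have modulus at least $\alpha(1+\omega^2)^{-k/2}\ge\alpha e^{-1/(2\alpha^2)}$. Their arguments cut the circle into arcs of lengths $2t\varphi$, $2t\varphi$, and $2\pi-4t\varphi$, all below $2.4$. Since $\cos1.2>1/3$, one block has $\delta u_k\le-c'$ and one has $\delta p_k\le-c'$, where $c':=\frac\alpha3e^{-1/(2\alpha^2)}$.

Thus $A\delta x^k$ has an entry of at least $c'$, and $\delta y^k$ has an entry of at most $-c'$. Both $e_{\rm d}(\delta x^k)$ and $e_{\rm p}(\delta y^k)$ are therefore at least $c'$. The intervals $]6t_j,t_j^2]$ cover all $k$ with $6t_{j_0}<k\le2^{2^J}$.

Now let $1\le k\le6t_{j_0}$. In the block $(t_{j_0},6t_{j_0})$, the second entry of $A\delta x^k$ is $\alpha\omega/(1+\omega^2)>0$. Add a block $(t_*,0)$, with $t_*$ so large that its parameters satisfy $\arctan\omega+6t_{j_0}\varphi<\pi$. In that block (11) gives $\delta p_k>0$, so $A^T\delta y^k=(2\omega\delta p_k,0)\ne0$. These finitely many positive lower bounds depend only on $\alpha$.

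Finally, add one variable $u$ with zero cost and constraints $u\le-1$ and $-u\le-1$. This makes the LP strongly infeasible and forces $\|r_{\rm p}^k\|\ge1$. The columns of $A$ are orthogonal with norms in $[1,\sqrt2]$, which gives (i). $\square$

**Corollary 6.1.** Fix $M\ge2$. As $\varepsilon\to0$, the largest stopping time over problems and initial points of size at most $M$ is $\exp\exp\Theta(\varepsilon^{-2})$. The same is true over strongly infeasible LPs of size at most $M$ started at zero.

*Proof.* The upper bound is Theorem 5.1(i). For the lower bound, apply Theorem 6.1 with $J=\lfloor(c_\alpha/(23\varepsilon))^2\rfloor$ and divide $q$ and $b$ by $23\sqrt J$. $\square$

**Remark 6.1.** For $\alpha=1$ we may take $j_0=0$ and $t_*=32$. The three lower bounds on the errors in the proof then exceed $1/5$, $1/17$, and $1/556$, so $c_\alpha=10^{-3}$ is admissible. An LP with 63 variables thus fails all criteria at tolerance $10^{-3}$ for $2^{1024}$ iterations. The coefficients occupy $\Theta(2^J)$ bits, so the bound is singly exponential in the length of the input.

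### 6.2 A Single Conic Program

The LPs above change with the tolerance. We now fit infinitely many rotations into one problem by reusing two copies of $\mathbf R^3$.

Let $\{\varepsilon_k\}$ be positive and nonincreasing, and suppose that the series in (9) converges. From here on $t_j:=2^{2^j}$. The sum of $1/(k\log k)$ over $]t_{j-1},t_j]$ tends to $\log2$, so $\sum_j\varepsilon_{t_j}^2<\infty$. The numbers $\eta_j:=\max_{0\le i<j}2^{i+1-j}\varepsilon_{t_i}$ therefore satisfy

$$\eta_j\ge\varepsilon_{t_{j-1}},\qquad\eta_j/2\le\eta_{j+1}\le\eta_j,\qquad\textstyle\sum_j\eta_j^2<\infty.$$

Define

$$\mu(t):=\sum_{j\ge3}\frac{\eta_j^2t_j}{(t+t_j)^2},\qquad\Omega(k,l):=(l-k)\int_k^l\mu(t)\,dt\ \ge0.$$

The function $\mu$ is decreasing and integrable on $\mathbf R_+$, so $t\mu(t)\to0$. Moreover, $t^2\mu(t)$ increases to infinity, $t|\mu'(t)|\le2\mu(t)$, and

$$\mu(t)\ge\eta_j^2/(16t_j)\qquad\text{for }j\geq3,\ 0\le t\le3t_j.\tag{12}$$

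Fix a smooth nondecreasing function $\chi$ equal to $0$ on $]-\infty,1/2]$ and to $1$ on $[1,\infty[$. Let $\psi_j(t):=\chi(t/t_j)-\chi(t/(2t_{j+1}))$, which is nonnegative and equals $1$ on $[t_j,t_{j+1}]$. With $\bar w:=(1,0,0)$ and $j\ge3$, set

$$w_j^k:=\eta_jt_j\psi_j(k)\Big(1,\cos\frac k{t_j},\sin\frac k{t_j}\Big),\qquad W^k:=\Big(\bar w+\sum_{j\text{ odd}}w_j^k,\ \ \bar w+\sum_{j\text{ even}}w_j^k\Big).$$

Let $\mathcal L:=\{(u_0,u)\in\mathbf R\times\mathbf R^2:\|u\|\le u_0\}$. Each half of $W^k$ lies in $\bar w+\mathcal L$. We will see that the increments do not stay in $\mathcal L\times\mathcal L$.

Lemma A.2 of the Appendix adds two coordinates to $W^k$ so as to make it compatible with the algorithm. It provides $\kappa>0$ and sequences $\xi^k=(a_k,h_k,W^k)\in\mathbf R^8$ and $Z^k\in\mathbf R^8$ with the following properties. Put $c:=(1,0,\dots,0)$ and $p^k:=c-\delta\xi^k$. Then, for all large $k$ and $l$,

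$$\alpha^2LZ^k=\delta^2\xi^k,\qquad\|Z^k\|^2+\|\delta^2\xi^k\|^2=O(\mu(k)),\qquad\delta\xi^k\to(\tfrac12,\tfrac12,0),\tag{13}$$

$$H(k,l):=\langle L\xi^k+\kappa Z^k,p^l\rangle+\langle L\xi^l,p^k\rangle\le0,\qquad H(k,k)=0.\tag{14}$$

**Theorem 6.2** (Fixed dimension)**.** Let $\{\varepsilon_k\}$ be positive and nonincreasing with $\sum_{k\geq2}\varepsilon_k^2/(k\log k)<\infty$. Then there are a problem (1) and an initial point such that $\Gamma_k>\varepsilon_k$ for every $k\ge1$. The problem has $P=0$, a matrix $A\in\mathbf R^{16\times8}$ that is a multiple of $[I;0]$, and $\mathcal C=\mathcal K_b$ for a closed convex cone $\mathcal K$. It is both primal and dual strongly infeasible.

*Proof.* Let $\nu:=1/(1+\kappa)$, and take

$$A:=\kappa^{-1/2}[I;0],\qquad q:=-\kappa^{-1/2}c,\qquad b:=(0,-\sqrt\nu\,c).$$

Define

$$x^k:=\alpha\nu\sqrt\kappa\,(L\xi^k-Z^k),\quad z^k:=\big(\alpha\nu(L\xi^k+\kappa Z^k),\,-\sqrt\nu\,\delta\xi^k\big),\quad y^k:=\big(p^k,\ \alpha\sqrt\nu\,L\xi^k\big).$$

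Then $r_{\rm p}^k=(-\alpha Z^k,\sqrt\nu\,\delta\xi^k)$, and the first equation in (4) follows from (13). The left-hand side of the second equation, multiplied by $\sqrt\kappa/\alpha$, is

$$-\delta L\xi^k+\nu\kappa\,\delta(L\xi-Z)^k+\nu\,\delta(L\xi+\kappa Z)^k=0.$$

We next choose the cone. Let $\mathcal Q:=\mathbf R^2\times\mathcal L\times\mathcal L$. The point $\bar w$ is interior to $\mathcal L$, and $\delta W^k$ and $Z^k$ tend to zero. Hence $L\xi^k$ and $L\xi^k+\kappa Z^k$ lie in $\mathcal Q$ for all $k\ge k_1$, provided that $k_1$ is large. Set

$$\mathcal K:=\{z\in\mathcal Q\times\mathbf R^8:\ \langle z,y^l\rangle\le0\ \text{ for all }l\ge k_1\}.$$

Since $\langle z^k-b,y^l\rangle=\alpha\nu H(k,l)$, property (14) shows that $z^k-b\in\mathcal K$ and $y^k\in\mathcal K^\circ$ are orthogonal. This is (2), so the sequence from index $k_1$ on is generated by the algorithm. Moreover, $L\xi^l\in\mathcal Q$ implies $\{0\}\times\mathcal Q^\circ\subseteq\mathcal K$, and hence $\mathcal K^\circ\subseteq\mathbf R^8\times\mathcal Q$. It follows that

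$$e_{\rm p}(\delta y^k)\ge\alpha\sqrt\nu\operatorname{dist}_{\mathcal Q}(\delta L\xi^k),\qquad e_{\rm d}(\delta x^k)\ge\alpha\nu\operatorname{dist}_{\mathcal Q}(\delta L\xi^k-\delta Z^k).$$

Let $t_j\le k\le t_{j+1}$ with $j$ large. Then $\psi_j(k)=1$ and $\delta\psi_j(k)=O(t_j^{-2})$, so one half of $\delta W^k$ equals

$$\delta w_j^k=\eta_j\big(0,-\sin(k/t_j),\cos(k/t_j)\big)+o(\eta_j).$$

Its distance to $\mathcal L$ is $\eta_j/\sqrt2+o(\eta_j)$. By (13), both $\delta^2\xi^k$ and $\delta Z^k$ are $O(t_j^{-1/2})=o(\eta_j)$, and $\|r_{\rm p}^k\|\to\sqrt{\nu/2}$. These estimates do not depend on $k_1$. Taking $k_1$ large, we obtain $\Gamma_k\ge\alpha\nu\eta_j/2$ whenever $k>k_1$ and $t_j\le k\le t_{j+1}$.

For all large $k$ we also have $\eta_j\ge\varepsilon_{t_{j-1}}\ge\varepsilon_{k-k_1}$. Therefore $\inf_{k>k_1}\Gamma_k/\varepsilon_{k-k_1}>0$. Take iterate $k_1$ as the initial point, and multiply it, $q$, and $b$ by a large constant. This gives the required inequality. Finally, the limits of $\delta x^k$ and $\delta y^k$ are nonzero by (13), so Fact 4.2 gives both kinds of infeasibility. $\square$

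**Corollary 6.2** (Admissible tolerances)**.**

(i) Let $\{\varepsilon_k\}$ be positive and nonincreasing, and apply (5) with tolerance $\varepsilon_k$ at iteration $k$. The algorithm terminates on every problem satisfying Assumption 3.1, from every initial point, if and only if (9) holds.

(ii) There are a conic program in eight variables and an initial point whose stopping time, for every sufficiently small constant tolerance $\varepsilon$, is at least
$$\exp\exp\Big(\frac{1}{4\varepsilon^2\log^2(1/\varepsilon)}\Big).$$

*Proof.* (i): Combine Theorem 5.1(ii) and Theorem 6.2.

(ii): Apply Theorem 6.2 to a sequence equal to $(\log\log k)^{-1/2}(\log\log\log k)^{-1}$ for large $k$. $\square$

## 7 Conclusions

The finite termination guarantee of [BGSB19] can be made uniform over all problems and initial points of bounded size. The resulting bound is doubly exponential in $\varepsilon^{-2}$, and linear programs attain this order. Condition (9) characterizes the tolerance sequences that are met on every individual problem. The fixed-dimensional example uses a cone built for the purpose, and we make no such claim for a fixed second-order cone or semidefinite program. Testing normalized iterates alongside the differences reduces the worst case to a polynomial without changing the iteration.

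## Appendix A Supporting Results

We use the notation of Section 6.2.

**Lemma A.1.** We have $\delta W^k\to0$, and there is $C_0$ such that, for all $k,l\ge3$,

(i) $g_k:=\langle W^k,\delta W^k\rangle$ satisfies $|g_k|\le C_0k^2\mu(k)$ and $|\delta g_k|\le C_0k\mu(k)$;

(ii) $\|\delta^2W^k\|^2+|\langle\delta^2W^k,\delta W^k\rangle|\le C_0\mu(k)$;

(iii) $\langle W^l-W^k,\delta W^l-\delta W^k\rangle\le C_0\Omega(k,l)$.

*Proof.* All constants below are independent of $j$. Outside $I_j:=[t_j/2,\,2t_{j+1}+2]$, the vectors $w_j^k$, $\delta w_j^k$, and $\delta^2w_j^k$ vanish. The interval $I_j$ ends before $t_{j+2}/4$, so intervals of the same parity are disjoint.

Fix $j$ and drop it from the notation. Let $U$ be the skew-symmetric map $(u_0,u_1,u_2)\mapsto(0,-u_2,u_1)$. Put $d^k:=(1,\cos(k/t),\sin(k/t))$ and $F^k:=\delta d^k-Ud^k/t$. Then $\delta d^k=O(t^{-1})$, $F^k=O(t^{-2})$, and $\delta F^k=O(t^{-3})$. The deviation from a pure rotation is

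$$R^k:=\delta w^k-Uw^k/t=\eta t\big(\delta\psi(k)\,d^{k-1}+\psi(k)F^k\big).$$

There are two cases for $k\in I_j$.

- If $k\le t+2$, then $\delta\psi=O(t^{-1})$ and $\delta^2\psi=O(t^{-2})$. Hence $R^k=O(\eta)$ and $\delta R^k=O(\eta/t)$. By (12), $\mu(k)\ge\eta^2/(16t)$.
- If $k>t+2$, then $\delta\psi=O(t^{-2})$ and $\delta^2\psi=O(t^{-4})$. Hence $R^k=O(\eta/t)$ and $\delta R^k=O(\eta/t^2)$. By (12) with index $j+1$, $\mu(k)\ge\eta^2/(64t^2)$.

In both cases, using $k\ge t/2$ and $\eta_jt_j\to\infty$,

$$\eta R^k=O(k\mu(k)),\qquad\eta\,\delta R^k=O(\mu(k)),$$
$$\bar w+w^k=O(\eta k),\qquad\delta w^k=O(\eta),\qquad\|\delta^2w^k\|^2=O(\eta^2/t^2)=O(\mu(k)).$$

In particular $\delta W^k\to0$. Since $U$ is skew-symmetric and $U\bar w=0$, we have

$$\langle\bar w+w^k,\delta w^k\rangle=\langle\bar w+w^k,R^k\rangle,\qquad\langle\delta^2w^k,\delta w^k\rangle=\langle\delta R^k,\delta w^k\rangle.$$

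Parts (i) and (ii) follow.

(iii): Let $k<l$, and treat each half of $W$ separately. Suppose first that $k$ and $l$ do not lie in two different intervals $I_j$ of the relevant parity. Then at most one $w_j$ contributes, and by skew-symmetry its contribution is

$$\langle w^l-w^k,R^l-R^k\rangle=O\Big((l-k)\sum_{i=k+1}^l\mu(i)\Big)=O(\Omega(k,l)).$$

Otherwise $k\in I_j$ and $l\in I_{j'}$ with $j'\ge j+2$. The increments of this half from index $k$ on are $O(\eta_j)$, so the contribution is $O(\eta_j^2(l-k))$. The interval $[k,l]$ contains $[t_{j+2}/4,t_{j+2}/2]$, and (12) gives $\int_k^l\mu\ge\eta_{j+2}^2/64\ge\eta_j^2/1024$. $\square$

**Lemma A.2.** There are $\kappa>0$ and sequences $\xi^k=(a_k,h_k,W^k)$ and $Z^k$ that satisfy (13) and (14) for all large $k$ and $l$.

*Proof.* Set

$$C_1:=12(C_0+1),\qquad\Lambda:=6\big(C_0+C_1+|\tau|(C_0+1)+1\big),\qquad\theta_k:=1-\Lambda\int_k^\infty\mu(t)\,dt.$$

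Then $\theta_k\to1$, and both $\delta\theta_k$ and $k\,\delta^2\theta_k$ are $O(\mu(k))$.

Let $\kappa\in\,]0,1]$ and let $k_0$ be large. Let $\mathcal G$ be the set of real sequences $\gamma=(\gamma_k)_{k>k_0}$ satisfying

$$|\gamma_k|\le C_1k\mu(k)\quad(k>k_0),\qquad|\delta\gamma_k|\le C_1\mu(k)\quad(k>k_0+1).$$

This set is nonempty, convex, and compact in the product topology. Below, the constants in $O(\cdot)$ do not depend on $\kappa$, $k_0$, or $\gamma$, and $o(1)$ tends to zero as $k\to\infty$ uniformly in all three.

*Step 1: A family of trajectories.* For $\gamma\in\mathcal G$ define $a_{k_0}:=k_0/2$ and

$$(1+\theta_k^2)\,\delta a_k=1-\gamma_k-\theta_ka_{k-1}\delta\theta_k,\qquad h_k:=\theta_ka_k.\tag{15}$$

Since $\delta h_k=\theta_k\delta a_k+a_{k-1}\delta\theta_k$, the recursion says that

$$\delta a_k=1-\gamma_k-\theta_k\delta h_k.\tag{16}$$

As $k\mu(k)\to0$, induction gives $k/3\le a_{k-1}\le a_k\le k$, and both $\delta a_k$ and $\delta h_k$ equal $\frac12+o(1)$. Taking differences in (15) and in the formula for $\delta h_k$ shows that $\delta^2a_k$ and $\delta^2h_k$ are $O(\mu(k))$. With Lemma A.1(ii) and $k_0$ large, we obtain

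$$\|\delta^2\xi^k\|^2\le(C_0+1)\mu(k),\qquad|\langle\delta^2\xi^k,\delta\xi^k\rangle|+|\langle\delta^2\xi^k,c\rangle|=O(\mu(k)).\tag{17}$$

The Cauchy-Schwarz inequality then gives

$$\|\delta\xi^l-\delta\xi^k\|^2\le(C_0+1)\Omega(k,l).\tag{18}$$

Define

$$Z^k:=\alpha^{-1}\sum_{i=k_0+2}^k(1-\alpha)^{k-i}\delta^2\xi^i,$$

so that $\alpha^2LZ^k=\delta^2\xi^k$ for $k\ge k_0+2$. For $i\le k$, estimates (17) and (18) give $\langle\delta^2\xi^i,p^k\rangle=O((k-i+1)\mu(i))$. Also $\mu(i)\le(k-i+1)^2\mu(k)$, because $t^2\mu(t)$ is increasing. Since $|1-\alpha|<1$, summation yields

$$\|Z^k\|^2+|\langle Z^k,p^k\rangle|=O(\mu(k)).\tag{19}$$

Thus (13) holds for every $\gamma\in\mathcal G$.

*Step 2: The equality in (14).* Put

$$f_k:=-\tau\langle\delta\xi^k,p^k\rangle-\tfrac\kappa2\langle Z^k,p^k\rangle,\qquad\gamma_k':=(g_k+f_k)/a_k.$$

By (17) and (19), $f_k=O(1)$ and $\delta f_k=O(\mu(k))$. Since $k^2\mu(k)\to\infty$, for large $k_0$ the sequence $g_k+f_k$ obeys the bounds of Lemma A.1(i) with $C_0+1$ in place of $C_0$. Using $a_{k-1}\ge k/3$ and $0\le\delta a_k\le1$, we get

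$$|\gamma'_k|\le3(C_0+1)k\mu(k),\qquad|\delta\gamma'_k|\le(3+9)(C_0+1)\mu(k).$$

So $\gamma\mapsto\gamma'$ maps $\mathcal G$ into itself. It is continuous, because each $\gamma'_k$ depends continuously on finitely many entries of $\gamma$. By the Schauder-Tychonoff theorem it has a fixed point, which we use from now on. Equation (16) gives $\langle\xi^k,p^k\rangle=a_k\gamma_k-g_k=f_k$, and this is the equality $H(k,k)=0$.

*Step 3: The inequality in (14).* Let $k\ne l$, and write $[u]$ for the value of a sequence $u$ at $l$ minus its value at $k$. Both $\mu(k)$ and $\mu(l)$ are at most $2\Omega(k,l)$. Subtracting $\frac12H(k,k)+\frac12H(l,l)=0$ from $H(k,l)$, and using (18) and (19) for the terms containing $Z$, we find

$$H(k,l)=\langle[\xi],[\delta\xi]\rangle+\tau\|[\delta\xi]\|^2+O(\kappa\,\Omega(k,l)).\tag{20}$$

The first two terms are symmetric in $k$ and $l$, so we may assume $k<l$ when estimating them. From (16) and $h_k=\theta_ka_k$,

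$$[a][\delta a]+[h][\delta h]=-[a][\gamma]-[\theta]\,(a_l\delta h_k-a_k\delta h_l).$$

Here $|[a][\gamma]|\le C_1\Omega(k,l)$ and $[\theta]=\Lambda\int_k^l\mu$. For the last factor, note that

$$a_i\delta h_{i-1}-a_{i-1}\delta h_i=\delta a_i\,\delta h_{i-1}-a_{i-1}\delta^2h_i=\tfrac14+o(1)\ge\tfrac25\delta a_i.$$

Divide by $a_{i-1}a_i$, sum over $k<i\le l$, and multiply by $a_ka_l$. This gives

$$a_l\delta h_k-a_k\delta h_l\ge\tfrac25(a_l-a_k)\ge(l-k)/6.$$

Substituting these bounds, (18), and Lemma A.1(iii) into (20), we conclude that

$$H(k,l)\le\big(C_0+C_1+|\tau|(C_0+1)-\Lambda/6+O(\kappa)\big)\Omega(k,l)=\big(-1+O(\kappa)\big)\Omega(k,l).$$

The right-hand side is nonpositive when $\kappa$ is small enough. $\square$

## References

[ADLL24] D. Applegate, M. Díaz, H. Lu, and M. Lubin. Infeasibility detection with primal-dual hybrid gradient for large-scale linear programming. *SIAM Journal on Optimization*, 34(1), 2024.

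[AGT10] J. Avigad, P. Gerhardy, and H. Towsner. Local stability of ergodic averages. *Transactions of the American Mathematical Society*, 362(1), 2010.

[AY99] E. D. Andersen and Y. Ye. On a homogeneous algorithm for the monotone complementarity problem. *Mathematical Programming*, 84, 1999.

[Ban21] G. Banjac. On the minimal displacement vector of the Douglas-Rachford operator. *Operations Research Letters*, 49(2), 2021.

[BBN+14] H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan, and X. Wang. The rate of linear convergence of the Douglas-Rachford algorithm for subspaces is the cosine of the Friedrichs angle. *Journal of Approximation Theory*, 185, 2014.

[BBR78] J. B. Baillon, R. E. Bruck, and S. Reich. On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces. *Houston Journal of Mathematics*, 4(1), 1978.

[BGSB19] G. Banjac, P. Goulart, B. Stellato, and S. Boyd. Infeasibility detection in the alternating direction method of multipliers for convex optimization. *Journal of Optimization Theory and Applications*, 183(2), 2019. Numbering follows the version of July 26, 2019.

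[BL21] G. Banjac and J. Lygeros. On the asymptotic behavior of the Douglas-Rachford and proximal-point algorithms for convex optimization. *Optimization Letters*, 15, 2021.

[CSY+26] K. Chen, D. Sun, Y. Yuan, G. Zhang, and X. Zhao. ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound. *arXiv:2608.16610*, 2026.

[DY16] D. Davis and W. Yin. Convergence rate analysis of several splitting schemes. In *Splitting Methods in Communication, Imaging, Science, and Engineering*. Springer, 2016.

[GCG21] M. Garstka, M. Cannon, and P. Goulart. COSMO: a conic operator splitting method for convex conic problems. *Journal of Optimization Theory and Applications*, 190(3), 2021.

[KY26] S. Kang and H. Yang. Afterimage slow regions in first-order methods for linear conic programming. *arXiv:2609.09449*, 2026.

[LRY19] Y. Liu, E. K. Ryu, and W. Yin. A new use of Douglas-Rachford splitting for identifying infeasible, unbounded, and pathological conic programs. *Mathematical Programming*, 177, 2019.

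[PR23] J. Park and E. K. Ryu. Accelerated infeasibility detection of constrained optimization and fixed-point iterations. In *International Conference on Machine Learning*, 2023.

[SBG+20] B. Stellato, G. Banjac, P. Goulart, A. Bemporad, and S. Boyd. OSQP: an operator splitting solver for quadratic programs. *Mathematical Programming Computation*, 12(4), 2020.

[THG17] A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161, 2017.
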